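# Wavelet regression estimation under conditional independence with biased mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a regression function on $[0,1]^d$ from biased, strongly mixing data when blocks of covariates are independent given the response, or given any latent variable. No regularity in the conditioning variable is assumed. For Besov balls with integrability index above one, the minimax $L^p$ rate throughout the dense zone is exactly that of the hardest single block, with no logarithmic factor. It is attained by a wavelet estimator which knows neither the blocks nor their smoothness. In the supremum norm, the number of hardest blocks appears in a power of $\ln n$, which we determine. Linear estimators are optimal in that norm, but not in $L^2$. As a by-product, arbitrary mixtures of products of $s$-Hölder densities can be estimated at the rate $n^{-s/(2s+1)}$.

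**Keywords** Regression estimation · Conditional independence · $L^p$ risk · Minimax rate · Strong mixing · Hyperbolic wavelet

**Mathematics Subject Classification** 62G08 · 62G07 · 62C20 · 42C40

## 1 Introduction and preliminary

Nonparametric estimators lose accuracy quickly as the dimension grows, unless some structure is imposed. In density estimation, independence is such a structure: if the coordinates split into independent blocks, the hardest block determines the rate (Lepski 2013; Rebelles 2015).

We work in the regression model of Kou and Liu (2018). An unobserved pair $(U,V)$ has density $g$ on $[0,1]^d\times\mathbb R$, and the density $h$ of $U$ is known. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ come from a strictly stationary, strongly mixing sequence with marginal density
$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad \mu=E\,\omega(U,V).\tag{1}$$
The functions $\omega$ and $\rho$ are known, and the target is
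$$r(x)=E(\rho(V)\mid U=x).\tag{2}$$
For $s$-Hölder $r$, Kou and Liu bound the $L^p$ error by $n^{-s/(2s+d)}$ when $p\le2$ and by $n^{-s/(2s+2d)}$ when $p>2$. Their Remark 3 raises the problem of reducing the effect of $d$ by an independence structure.

Unconditional independence is of little use here. Independence of the coordinates of $U$ puts no restriction on $r$. If $(U,V)$ splits into independent blocks, then $r$ simply ignores the blocks that do not contain $V$. The natural hypothesis is independence of the covariates *given the response*, as in naive Bayes regression (Frank et al. 2000). It allows $r$ to have interactions of all orders.

The obvious way to use this hypothesis is to estimate each conditional density and multiply. That requires regularity in $y$, because no value of the response is seen twice. We ask: *what is conditional independence worth by itself, when the conditional densities depend on $y$ in an arbitrary measurable way?*

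The closest earlier results concern mixtures of product densities with independent data (Hall and Zhou 2003; Kargas and Sidiropoulos 2019). For a fixed number of Lipschitz components, Vandermeulen and Ledent (2021) obtain the $L^1$ rate $n^{-1/3}$ up to logarithms. Vandermeulen (2023) treats countable mixtures, with rates depending on the decay of the weights. Chhor et al. (2024) study $d=2$ with smoothness imposed on the mixture rather than on its components, and their rates depend on the number of components. Under dominating mixed smoothness, tensor product methods give the one-dimensional exponent, with powers of $\ln n$ that depend on $d$ (Neumann 2000; Lin 2000).

We show that conditional independence alone gives exactly the rate of a single block, although the factors cannot be estimated. We also find where the number of blocks still matters.

Throughout, $d$ is fixed, $n$ is large and all functions are Borel measurable. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\sim B$ if $A\lesssim B\lesssim A$. The exponent conjugate to $p$ is $p'$.

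### 1.1 Hyperbolic wavelets and Besov balls

Take a Lipschitz orthonormal wavelet basis $\{\psi_{j,k}: j\ge0,\ k\in\Lambda_j\}$ of $L^2[0,1]$ as in Cohen et al. (1993). Level $0$ consists of the coarsest scaling functions, whose span contains the constants. We have $\#\Lambda_j\sim2^j$, $|\psi_{j,k}|\lesssim2^{j/2}$ and $|\psi_{j,k}'|\lesssim2^{3j/2}$. Each support has diameter $\lesssim2^{-j}$ and meets a bounded number of supports of the same level.

For $\mathbf j\in\mathbb N^d$, put $|\mathbf j|=\sum_ij_i$, $\Lambda_{\mathbf j}=\prod_i\Lambda_{j_i}$ and $\psi_{\mathbf j,k}(x)=\prod_i\psi_{j_i,k_i}(x_i)$. These functions form an orthonormal basis of $L^2([0,1]^d)$. Arrays indexed by $\Lambda_{\mathbf j}$ carry normalized norms: with $N=\#\Lambda_{\mathbf j}\sim2^{|\mathbf j|}$,
$$\langle t,u\rangle=\frac1N\sum_kt_ku_k,\qquad |t|_p=\Big(\frac1N\sum_k|t_k|^p\Big)^{1/p}.$$
Define
$$\theta_{\mathbf j}(G)=\Big(2^{|\mathbf j|/2}\int G\psi_{\mathbf j,k}\Big)_k,\qquad \Psi_{\mathbf j}t=2^{-|\mathbf j|/2}\sum_kt_k\psi_{\mathbf j,k}.$$
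The following standard lemma is a consequence of bounded overlap and Hölder's inequality.

**Lemma 1.1** *For $1\le p\le\infty$, one has $|\theta_{\mathbf j}(G)|_p\lesssim\|G\|_p$ and $\|\Psi_{\mathbf j}t\|_p\sim|t|_p$.*

The same notation applies to functions of $x_B=(x_i)_{i\in B}$, for $B\subseteq\{1,\dots,d\}$. Let $\Pi^i_j$ be the projection onto level $j$ in the variable $x_i$. Given $\mathbf s\in(0,\infty)^d$, $1\le\tilde p\le\infty$ and $H\ge1$, we write $G\in\mathcal B^{\mathbf s}_{\tilde p}(H)$ for a function $G(x_B)$ if
$$\|\Pi^i_jG\|_{\tilde p}\le H2^{-js_i}\qquad(i\in B,\ j\ge0).$$
For sufficiently regular wavelets, this is a ball of the anisotropic Besov space $B^{\mathbf s}_{\tilde p,\infty}$, which contains every $B^{\mathbf s}_{\tilde p,q}$. The case $\tilde p=\infty$ covers Hölder classes. Applying Lemma 1.1 to $\Pi^i_{j_i}G$ gives
$$|\theta_{\mathbf j_B}(G)|_{\tilde p}\lesssim2^{-\max_{i\in B}s_ij_i}.\tag{3}$$

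Each $A\subseteq\{1,\dots,d\}$ turns an array into a matrix, with rows $k_A$ and columns $k_{A^c}$. Its normalized operator norm and its width are
$$|t|_{A}=\sup_{|u|_2,|v|_2\le1}\langle t,u\otimes v\rangle,\qquad w_A(\mathbf j)=\min\{|\mathbf j_A|,|\mathbf j_{A^c}|\}.$$
If $A$ or $A^c$ is empty, then $|t|_A=|t|_2$ and $w_A=0$.

### 1.2 Assumptions, estimators and main theorem

Let $\alpha(k)$ be the supremum of $|\mathbb P(A_1\cap A_2)-\mathbb P(A_1)\mathbb P(A_2)|$ over events $A_1$ determined by $(X_i,Y_i)_{i\le0}$ and $A_2$ determined by $(X_i,Y_i)_{i\ge k}$. We use six assumptions.

**H1.** $0<c_1\le h\le C_1$ on $[0,1]^d$.

**H2.** $0<c_2\le\omega\le c_3$.

**H3.** $|\rho|\le c_4$ and $\int|\rho|\le c_4$.

**H4.** $\alpha(k)\le\gamma e^{-c_5k}$ with $c_5>0$.

**H5.** For each $k\ge1$, the vector $(X_1,Y_1,X_{k+1},Y_{k+1})$ has a density that differs from $f\otimes f$ by at most $c_6$.

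**H6.** There are a partition $\mathcal P$ of $\{1,\dots,d\}$ and a random element $Z$ such that $V$ and the blocks $U_B$, $B\in\mathcal P$, are independent given $Z$. The conditional density $g_B(\cdot\mid z)$ of $U_B$ belongs to $\mathcal B^{\mathbf s}_{\tilde p}(H)$ for every $z$.

Assumptions H1–H5 are those of Kou and Liu (2018), apart from the upper bound on $h$. That bound follows from H6 when $\tau>1/\tilde p$, with $\tau$ as in (4) below. The choice $Z=V$ in H6 is independence given the response.

**Example** Let $Z$ have any dimension and any law. Put $U_i=m_i(Z)+e_i \pmod 1$ and $V=m_0(Z)+e_0$, where $Z,e_0,\dots,e_d$ are independent and $V$ has a density. Suppose $e_1,\dots,e_d$ have positive $s$-Hölder densities on the circle. Then H1 and H6 hold with singleton blocks, for arbitrary Borel functions $m_i$.

The rates depend on
$$\tau_B=\Big(\sum_{i\in B}\frac1{s_i}\Big)^{-1},\qquad\tau=\min_{B\in\mathcal P}\tau_B,\qquad D=\#\{B:\tau_B=\tau\},\qquad\varepsilon_n=n^{-\frac{\tau}{2\tau+1}}.\tag{4}$$
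We also put $S(\mathbf j)=\sum_{B\in\mathcal P}\max_{i\in B}s_ij_i$.

It is $\phi=rh/\mu$, rather than $r$, that inherits the product structure, so we estimate the arrays $\theta_{\mathbf j}=\theta_{\mathbf j}(\phi)$. With $n_1=\lfloor n/3\rfloor$, let
$$\widehat\mu_n=\Big[\frac1n\sum_{i=1}^n\frac1{\omega(X_i,Y_i)}\Big]^{-1},\qquad\widehat\theta_{\mathbf j,k}=\frac{2^{|\mathbf j|/2}}{n_1}\sum_{i=1}^{n_1}\frac{\rho(Y_i)}{\omega(X_i,Y_i)}\psi_{\mathbf j,k}(X_i).$$
Let $\widehat\theta'_{\mathbf j}$ be the same array computed from the last $n_1$ observations.

The linear estimator is
$$\widehat r^{\,lin}_n=\frac{\widehat\mu_n}h\sum_{\mathbf j\in\mathcal J}\Psi_{\mathbf j}\widehat\theta_{\mathbf j},\qquad\mathcal J=\{\mathbf j:|\mathbf j|+S(\mathbf j)\le(1+\tau)R\},\tag{5}$$
where $2^{(2\tau+1)R}=n(\ln n)^{D-2}$.

For the nonlinear estimator, fix $1\le p<\infty$ and put
$$J_0=\lceil\sqrt{\ln n}\,\rceil,\qquad2^{J_1}\sim\frac n{(\ln n)^6},\qquad\sigma_{\mathbf j}=\sqrt{2^{|\mathbf j|}/n},\qquad\lambda_{\mathbf j}=\sigma_{\mathbf j}2^{-|\mathbf j|/(4p)}.$$
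For $J_0<|\mathbf j|\le J_1$, let $\mathcal C_{\mathbf j}$ be the compact convex set of arrays $t$ satisfying
$$|t-\widehat\theta_{\mathbf j}|_Q\le\kappa Q\sigma_{\mathbf j},\qquad|t-\widehat\theta_{\mathbf j}|_A\le\kappa\sigma_{\mathbf j}2^{-w_A(\mathbf j)/4}\tag{6}$$
for all even $Q\in[2,2+\ln\ln n]$ and all $A\subseteq\{1,\dots,d\}$. The constant $\kappa$ is fixed in Proposition 2.2.

Let $\Phi(x)=|x|^p$ for $|x|\le1$ and $\Phi(x)=1+p(|x|-1)$ otherwise. Two convex programs give two candidates:

- $t^0_{\mathbf j}$ minimizes $|t|_2$ over $\mathcal C_{\mathbf j}$;
- $t^1_{\mathbf j}$ minimizes $\mathcal H(t)=N^{-1}\sum_k\Phi(t_k/\sigma_{\mathbf j})$ over $\mathcal C_{\mathbf j}$, with ties broken by the least $|t|_2$.

The last third of the sample decides between them. Put $\delta=|t^0_{\mathbf j}-t^1_{\mathbf j}|_p$ and, entrywise,
$$u_{\mathbf j}=\delta^{1-p}\operatorname{sign}(t^0_{\mathbf j}-t^1_{\mathbf j})\,|t^0_{\mathbf j}-t^1_{\mathbf j}|^{p-1},$$
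with $u_{\mathbf j}=0$ if $\delta=0$. Take $t^*_{\mathbf j}=t^0_{\mathbf j}$ if $\delta\ge\lambda_{\mathbf j}$ and $\langle u_{\mathbf j},\widehat\theta'_{\mathbf j}-t^1_{\mathbf j}\rangle\ge\delta/2$. Otherwise take $t^*_{\mathbf j}=t^1_{\mathbf j}$. Finally,
$$\widehat r^{\,non}_n=\frac{\widehat\mu_n}h\widehat\phi,\qquad\widehat\phi=\sum_{|\mathbf j|\le J_0}\Psi_{\mathbf j}\widehat\theta_{\mathbf j}+\sum_{J_0<|\mathbf j|\le J_1}\Psi_{\mathbf j}t^*_{\mathbf j}.\tag{7}$$
This estimator does not use $\mathcal P$, $\mathbf s$, $\tilde p$ or $H$.

For the lower bounds, fix any $\omega$ and $\rho$ satisfying H2 and H3, with $\int|\rho|>0$. Let $\mathcal G$ be the set of densities $g$ that have $h\equiv1$ and satisfy H6 with $Z=V$. We write $E_g$ for expectation under independent sampling from (1). Such data satisfy H4 and H5.

**Main Theorem** *Assume H1–H6 in the model (1), (2).*

*(a) If $1<\tilde p\le\infty$ and $1\le p<(2\tau+1)\tilde p$, then*
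$$E\|\widehat r^{\,non}_n-r\|_p^p\lesssim\varepsilon_n^p\lesssim\inf_{\widehat r}\sup_{g\in\mathcal G}E_g\|\widehat r-r\|_p^p.\tag{8a}$$

*(b) If $\tilde p=\infty$, then*
$$E\|\widehat r^{\,lin}_n-r\|_\infty\lesssim\varepsilon_n(\ln n)^{\frac{D\tau+D-1}{2\tau+1}}\lesssim\inf_{\widehat r}\sup_{g\in\mathcal G}E_g\|\widehat r-r\|_\infty.\tag{8b}$$

*(c) If $\omega\equiv1$, every estimator $\widehat r(x)=n^{-1}\sum_iK_n(x,X_i,Y_i)$ with a nonrandom kernel satisfies*
$$\sup_{g\in\mathcal G}E_g\|\widehat r-r\|_2^2\gtrsim\varepsilon_n^2(\ln n)^{D-1}.\tag{8c}$$

*(d) The condition $\tilde p>1$ in (a) cannot be dropped. If $\tilde p=1$, $\tau>1$ and $D\ge2$, then*
$$\inf_{\widehat r}\sup_{g\in\mathcal G}E_g\|\widehat r-r\|_2^2\gtrsim\varepsilon_n^2\ln n.\tag{8d}$$

*The constants in the upper bounds depend only on $d,p,\tilde p,\mathbf s,H,\kappa$, the wavelets and the constants in H1–H5. In particular, they do not depend on the law of $Z$.*

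**Remark 1** For singleton blocks and $s_i\equiv s$, the rate in (8a) is $n^{-s/(2s+1)}$ in every dimension, with no change at $p=2$. The condition $p<(2\tau+1)\tilde p$ describes the dense zone of Donoho et al. (1996). Outside it the one-dimensional rate itself changes, and we do not treat that case.

**Remark 2** The integrability of $\rho$ and H5 enter only through (9) below. For independent data, (9) holds for every bounded $\rho$. The lower bound in H1 is used only to divide by $h$. Taking $\omega\equiv\rho\equiv1$, we find that $\widehat\phi$ estimates any bounded density of the form $\int\prod_Bg_B(x_B\mid z)\,d\nu(z)$, with factors as in H6, at the rate $\varepsilon_n$. For univariate Lipschitz factors this is $n^{-1/3}$ in every $L^p$ with $p<\infty$. It removes both the logarithms and the dependence on the number of components from the bound of Vandermeulen and Ledent (2021).

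**Remark 3** H6 implies a mixed smoothness condition, which accounts for the exponent in (8a) but not for the absence of logarithms. About $(\ln n)^{D-1}$ levels can have signal and noise of equal size, and by (8c) a linear estimator pays for all of them. At most of these levels, however, $\theta_{\mathbf j}$ is an average of rank-one matrices with both sides large, and the noise is nearly orthogonal to every such matrix. The second constraint in (6) uses this.

Several devices below are borrowed. Selecting a small element of a confidence set goes back at least to Donoho et al. (1995). Bounding a squared error through the operator norm of the noise is familiar from matrix estimation (Koltchinskii et al. 2011). The comparison of two candidates follows Goldenshluger (2009). The phase average in Proposition 2.4 is a form of the embedding of Varopoulos (1967), and the proof of (8c) uses the quadratic hull idea of Donoho et al. (1990).

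## 2 Four propositions

The first two propositions control the noise. The third bounds the error at one level, and the fourth supplies the hypotheses for the lower bounds.

For a bounded function $F$, (1) and (2) show that
$$\xi(F)=\frac1{n_1}\sum_{i=1}^{n_1}\Big[\frac{\rho(Y_i)}{\omega(X_i,Y_i)}F(X_i)-\int F\phi\Big]$$
is centered. Cut $\{1,\dots,n_1\}$ into consecutive runs of length $\ell=\lceil(\ln n)^3\rceil$, the last possibly shorter. Let $\zeta_\nu(F)$ be the contribution of run $\nu$, so that $\xi(F)=\sum_\nu\zeta_\nu(F)$. Let $\xi^*(F)$ be the same sum after the runs of data are replaced by mutually independent copies.

By H1 and H2, $X_i$ has a bounded density. Hence the covariance of the $i$th brackets for $F$ and $G$ is $O(\|FG\|_1+\|F\|_1\|G\|_1)$. For two different times, H2, H3 and H5 bound the covariance by $O(\|F\|_1\|G\|_1)$, as in Proposition 2.1 of Kou and Liu (2018). Therefore
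$$\sum_\nu|\operatorname{cov}(\zeta_\nu(F),\zeta_\nu(G))|\lesssim\frac{\|FG\|_1+\ell\|F\|_1\|G\|_1}n.\tag{9}$$

We write $[\![\,\cdot\,]\!]_q$ for the $L^q(\mathbb P)$ norm, and use the moment form of Talagrand's inequality.

**Lemma 2.1** (Talagrand 1996; Bousquet 2002) *Let $\zeta_\nu$ be independent centered vectors in a finite-dimensional normed space, with $\|\zeta_\nu\|\le b$. Suppose $\operatorname{var}(L(\sum\zeta_\nu))\le v^2$ for every linear functional $L$ of norm at most one. Then, for $q\ge2$ and an absolute constant $C$,*
$$\Big[\!\!\Big[\,\big\|\textstyle\sum\zeta_\nu\big\|\,\Big]\!\!\Big]_q\le C\Big(E\big\|\textstyle\sum\zeta_\nu\big\|+\sqrt q\,v+qb\Big).$$

Strong mixing does not provide a coupling with independent runs in total variation. For polynomial norms, a comparison of moments suffices.

**Lemma 2.2** *Let $\xi=(\xi(F_k))_k$ and $\xi^*=(\xi^*(F_k))_k$ for finitely many functions with $|F_k|\le M$. Let $\|\cdot\|$ be a norm whose $Q$th power is a homogeneous polynomial with coefficients of absolute sum at most one. Fix $W>0$. If $q\le W\ln n$ is a multiple of $Q$ and $n\ge n_0(W)$, then*
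$$[\![\,\|\xi\|\,]\!]_q\le2[\![\,\|\xi^*\|\,]\!]_q+Mn^{-2}.$$

*Proof* Expand $\|\sum_{\nu\text{ odd}}\zeta_\nu\|^q$ into products $\prod_{i=1}^q\zeta_{\nu_i}(F_{k_i})$, and group the factors by run. Different odd runs are at distance at least $\ell$. Apply the inequality $|\operatorname{cov}(\eta,\eta')|\le4\alpha(\ell)\|\eta\|_\infty\|\eta'\|_\infty$ of Ibragimov (1962) at most $q$ times to each product.

Since $\sum_\nu\|\zeta_\nu(F_k)\|_\infty\le CM$, making the runs independent changes the expectation by at most $4q\alpha(\ell)(CM)^q$. By H4, the $q$th root of this quantity is $O(Me^{-c(\ln n)^2})$. The even runs are treated in the same way. By Jensen's inequality, each of the two independent sums has $q$th moment at most that of $\xi^*$. $\square$

**Proposition 2.1** *For even $q\le W\ln n$ and $n\ge n_0(W)$, both $[\![\xi(F)]\!]_q$ and $[\![\xi^*(F)]\!]_q$ are at most*
$$C\Big\{\sqrt{\frac qn}\big(\|F\|_2+\sqrt\ell\,\|F\|_1\big)+\frac{q\ell}n\|F\|_\infty\Big\},$$
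*where $C$ does not depend on $W$.*

*Proof* For $\xi^*$, apply Lemma 2.1 on the real line, using (9) and $|\zeta_\nu(F)|\lesssim\ell\|F\|_\infty/n$. For $\xi$, add Lemma 2.2 with $Q=2$. $\square$

The next proposition shows that (6) is a confidence set, although its radii contain no factor $\ln n$.

**Proposition 2.2** *There is $\kappa$, depending only on $d$, the wavelets and the constants in H1–H5, with the following property. For every $W>0$ and all large $n$, the event*
$$\Omega_n=\Big\{\theta_{\mathbf j}\in\mathcal C_{\mathbf j}\ \text{ and }\ |\langle u_{\mathbf j},\widehat\theta'_{\mathbf j}-\theta_{\mathbf j}\rangle|\le\lambda_{\mathbf j}/4\ \text{ whenever }J_0<|\mathbf j|\le J_1\Big\}$$
*has probability at least $1-n^{-W}$.*

*Proof* Fix a level and drop its subscript. Put $\xi=\widehat\theta-\theta=(\xi(F_k))_k$, where $F_k=2^{|\mathbf j|/2}\psi_{\mathbf j,k}$. The choice of $J_1$ gives $\ell\sigma\lesssim1$. The choice of $J_0$ makes $N^{-1/Q}$ smaller than any fixed negative power of $\ln n$, uniformly for $Q\le2+\ln\ln n$.

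In each of the three steps below, $q$ is a multiple of the relevant even degree, between $(W+1)\ln n$ and $(W+2)\ln n$. By Markov's inequality, a variable exceeds $e$ times its $L^q(\mathbb P)$ norm with probability at most $n^{-W-1}$. The number of conditions defining $\Omega_n$ is at most a power of $\ln n$, so it suffices to bound these norms.

Write $k\simeq k'$ when the two supports meet. By (9),
$$\sum_\nu|\operatorname{cov}(\zeta_\nu(F_k),\zeta_\nu(F_{k'}))|\lesssim\sigma^2\big(I_{\{k\simeq k'\}}+\ell/N\big).\tag{10}$$
One observation contributes to a bounded number of entries of $\widehat\theta$, each by $O(\sigma^2)$. Consequently, for every array $u$ and every $Q\ge2$,
$$\operatorname{var}\langle u,\xi^*\rangle\lesssim\sigma^2\ell|u|_2^2/N,\qquad|\zeta_\nu|_Q\lesssim\ell\sigma^2N^{-1/Q}.\tag{11}$$

*The norms $|\cdot|_Q$.* Proposition 2.1 gives $E|\xi^*|_Q\le\max_k[\![\xi_k^*]\!]_Q\lesssim Q\sigma$. On the dual unit ball, $|u|_2\le N^{1/2-1/Q}$. So by (11), the last two terms in Lemma 2.1 are $O((\ln n)^2\sigma N^{-1/Q})=o(\sigma)$. Lemma 2.2 now gives $[\![\,|\xi|_Q]\!]_q\lesssim Q\sigma$.

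*The norms $|\cdot|_A$.* View arrays as $N_1\times N_2$ matrices and put
$$|t|_\square^4=N^{-2}\sum_{a,a',b,b'}t_{ab}t_{ab'}t_{a'b}t_{a'b'}.$$
Then $|t|_\square$ is the Schatten 4-norm of $t/\sqrt N$, so $|t|_A\le|t|_\square\le|t|_2$.

Expand $E|\xi^*|_\square^4$ over the independent runs. By (11), the terms with all four factors from one run contribute at most
$$\sum_\nu E|\zeta_\nu|_2^4\lesssim n\ell^4\sigma^8N^{-2}\lesssim\sigma^4\ell^4/n.$$
The other nonzero terms split into two pairs. By (10), each of the three pairings contributes $O(\sigma^4(I_{\{a\simeq a'\}}+I_{\{b\simeq b'\}}+\ell/N))$ for given $a,a',b,b'$. Averaging over these indices, and using $2^{w_A}\lesssim\sqrt N\lesssim\sqrt n$, we get
$$E|\xi^*|_\square^4\lesssim\sigma^4\Big(\frac1{N_1}+\frac1{N_2}+\frac\ell N+\frac{\ell^4}n\Big)\lesssim\sigma^42^{-w_A}.$$
The dual unit ball of $|\cdot|_\square$ lies in $\{|u|_2\le1\}$. So the last two terms in Lemma 2.1 are $O((\ln n)^2\sigma N^{-1/2})=o(\sigma2^{-w_A/4})$. Lemma 2.2 with $Q=4$ gives $[\![\,|\xi|_A]\!]_q\lesssim\sigma2^{-w_A/4}$. These two steps determine $\kappa$.

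*The comparison.* Put $\xi'=\widehat\theta'-\theta$ and $\bar p=\max\{p,2\}$. First let $u$ be nonrandom with $|u|_{p'}\le1$. Then $|u|_2\le N^{1/2-1/\bar p}$ and $|u|_\infty\le N^{1-1/\bar p}$. Stationarity and Proposition 2.1, applied to $F=N^{-1}\sum_ku_kF_k$, give
$$[\![\langle u,\xi'\rangle]\!]_q\lesssim(\ln n)^2\sigma N^{-1/\bar p}=o(\lambda).$$
The random array $u_{\mathbf j}$ satisfies $|u_{\mathbf j}|_{p'}\le1$ and depends only on the first third of the sample. Expand $E\langle u_{\mathbf j},\xi'\rangle^q$ and apply Ibragimov's inequality to each term. Making $u_{\mathbf j}$ independent of $\xi'$ changes this moment by at most $4\alpha(n_1)(CN^2)^q$, whose $q$th root is $o(\lambda)$. $\square$

Put $a_{\mathbf j}=2^{-S(\mathbf j)}$ and $w(\mathbf j)=\max_{B\in\mathcal P}w_B(\mathbf j)$. By H6 and (3),
$$\theta_{\mathbf j}=\frac1\mu E\Big[\rho(V)\bigotimes_{B\in\mathcal P}\theta_{\mathbf j_B}\big(g_B(\cdot\mid Z)\big)\Big],\qquad|\theta_{\mathbf j}|_{\tilde p}\lesssim a_{\mathbf j}.\tag{12}$$

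**Proposition 2.3** *Let $\tilde p>1$, $p_1=\min\{p,\tilde p\}$ and $0<b<p_1/p$. There are $c,c'>0$ such that, on $\Omega_n$ and for $J_0<|\mathbf j|\le J_1$,*
$$|t^*_{\mathbf j}-\theta_{\mathbf j}|_p\lesssim\sigma_{\mathbf j}\min\{1,a_{\mathbf j}/\sigma_{\mathbf j}\}^b,\tag{13a}$$
$$|t^*_{\mathbf j}-\theta_{\mathbf j}|_p\lesssim\sigma_{\mathbf j}(a_{\mathbf j}/\sigma_{\mathbf j})^c\,2^{-c'w(\mathbf j)}+\lambda_{\mathbf j}.\tag{13b}$$

*Proof* Drop the subscript $\mathbf j$. Since $\theta\in\mathcal C$, every $t\in\mathcal C$ satisfies
$$|\theta-t|_Q\lesssim\sigma\quad\text{for each fixed }Q<\infty,\qquad|\theta-t|_A\lesssim\sigma2^{-w_A/4}.\tag{14}$$

We first prove (13a) for $t^1$. The function $\Phi$ is even and convex, and $\min\{|x|^p,1\}\le\Phi(x)\le p|x|^{p_1}$. Put $x=(\theta-t^1)/(2\sigma)$. By the minimality of $t^1$ and (12),
$$\beta:=\frac1N\sum_k\min\{|x_k|^p,1\}\le\frac{\mathcal H(\theta)+\mathcal H(t^1)}2\le\mathcal H(\theta)\lesssim(a/\sigma)^{p_1}.$$
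The proportion of entries with $|x_k|>1$ is at most $\beta\le1$. For $Q>p$, Hölder's inequality and (14) give
$$|x|_p^p\le\beta+|x|_Q^p\beta^{1-p/Q}\lesssim\beta^{1-p/Q}.$$
A large fixed $Q$ yields (13a) for $t^1$.

Next let $e=\theta-t^0$. As $t^0$ is the projection of the origin onto $\mathcal C$, we have $\langle t^0,e\rangle\ge0$. Hence
$$|e|_2^2\le\langle\theta,e\rangle.\tag{15}$$
Choose $B\in\mathcal P$ with $w_B=w$, put $p_2=\min\{2,\tilde p\}>1$, and fix $Q>p_2'$. Consider the bilinear form $(u,v)\mapsto\langle e,u\otimes v\rangle$ associated with the split $B,B^c$. Its norm is $|e|_B$ when both arguments carry $|\cdot|_2$, and at most $|e|_Q$ when both carry $|\cdot|_{Q'}$. Since $Q'<p_2\le2$, the Riesz–Thorin theorem and (14) give $\vartheta\in(0,1]$ with
$$|\langle e,u\otimes v\rangle|\lesssim\sigma2^{-\vartheta w/4}|u|_{p_2}|v|_{p_2}.$$
By (3) and (12), $\theta$ is an average of arrays $u\otimes v$ with $|u|_{p_2}|v|_{p_2}\lesssim a$. So (15) implies $|e|_2^2\lesssim a\sigma2^{-\vartheta w/4}$. For $p\le2$ use $|e|_p\le|e|_2$. For $p>2$ interpolate with $|e|_{2p}\lesssim\sigma$. In both cases, (13b) holds for $t^0$.

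It remains to compare $t^*$ with the candidates. Recall that $\langle u,t^0-t^1\rangle=\delta$ and $|u|_{p'}\le1$. If the rule selects $t^0$, then $|\theta-t^1|_p\ge\langle u,\theta-t^1\rangle\ge\delta/4$. If it selects $t^1$, then either $\delta<\lambda$ or $|\theta-t^0|_p\ge\langle u,t^0-\theta\rangle\ge\delta/4$. In every case the triangle inequality gives
$$|t^*-\theta|_p\le\min\{5|t^1-\theta|_p,\ 5|t^0-\theta|_p+\lambda\}.\qquad\square$$

To sum over the levels we need a counting lemma. Put $\Delta(\mathbf j)=S(\mathbf j)-\tau|\mathbf j|$.

**Lemma 2.3** *One has $\Delta\ge0$. For each $c>0$, uniformly in $J\in\mathbb N$,*
$$\sum_{|\mathbf j|=J}2^{-c\Delta(\mathbf j)}\lesssim(1+J)^{D-1},\qquad\sum_{|\mathbf j|=J}2^{-c(\Delta(\mathbf j)+w(\mathbf j))}\lesssim1.$$

*Proof* Put $L_B=|\mathbf j_B|$ and $\Delta_B=\max_{i\in B}s_ij_i-\tau_BL_B$. The definition of $\tau_B$ gives $\Delta_B\ge0$, and
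$$\Delta=\sum_B\big[\Delta_B+(\tau_B-\tau)L_B\big].$$
Suppose $\Delta_B\le m$. The numbers $j_i-\tau_BL_B/s_i$, $i\in B$, sum to zero and are at most $m/s_i$, so they are all $O(m)$. For given $L_B$ there are thus $O((1+m)^d)$ such vectors $\mathbf j_B$. Hence the sum of $2^{-c\Delta_B}$ over $|\mathbf j_B|=L_B$ is bounded.

It remains to sum over the vectors $(L_B)$ with total $J$. Blocks with $\tau_B>\tau$ give convergent geometric series, and the other $D$ blocks allow $O((1+J)^{D-1})$ choices. This proves the first bound.

The width $w$ depends only on $(L_B)$, and every $L_B$ except a largest one is at most $w$. So $O((1+m)^d)$ vectors $(L_B)$ have total $J$ and $w=m$. This proves the second bound. $\square$

We turn to the hypotheses for the lower bounds. Since $\rho$ is integrable and nonzero, there are disjoint sets $E_+,E_-\subset\mathbb R$ of equal finite positive measure over which $\rho$ has different integrals. Let $g_V$ be the uniform density on their union and put $\chi=I_{E_+}-I_{E_-}$.

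Call $\prod_BG_B(x_B)$ *admissible* if each $G_B$ is a density in $\mathcal B^{\mathbf s}_{\tilde p}(H)$. Let $\mathcal F$ consist of the functions $F$ for which both $1+F$ and $1-F$ are arithmetic means of finitely many admissible densities. The set $\mathcal F$ is closed under arithmetic means. For $F\in\mathcal F$, put
$$g_F(x,y)=g_V(y)\big(1+\chi(y)F(x)\big).$$
This density has $h\equiv1$ and regression function $r_F=\rho_0+\rho_1F$, where $\rho_0=\int\rho g_V$ and $\rho_1=\int\rho\chi g_V\ne0$. Let $E_F$ refer to independent sampling from (1) with $g=g_F$. The density $g_F$ need not belong to $\mathcal G$, but part (i) below lets us use it anyway.

Let $B_1,\dots,B_D$ be the blocks with $\tau_B=\tau$. With $\bar s=\max_is_i$, define
$$\mathbf j_b(l)=\big(\lceil l\bar s/s_i\rceil\big)_{i\in B_b},\qquad l\ge1.$$
Then $|\mathbf j_b(l)|=l\bar s/\tau+O(1)$.

**Proposition 2.4** *(i) For every $F\in\mathcal F$, every estimator $\widehat r$ and every nonnegative loss $\mathcal L$,*
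$$\sup_{g\in\mathcal G}E_g\mathcal L(\widehat r,r)\ge E_F\mathcal L(\widehat r,r_F).$$

*(ii) Let $1\le D'\le D$ and $T\ge D'$. For $b\le D'$ and $1\le l\le T$, let $v_{b,l}$ lie in the span of level $\mathbf j_b(l)$, with $\|v_{b,l}\|_{\tilde p}\le C2^{-l\bar s}$ and $\sum_l\|v_{b,l}\|_\infty\le C$. Then, for a constant $c_0>0$ depending only on $C$, $\bar s$ and $D'$,*
$$F(x)=c_0\sum_{l_1+\dots+l_{D'}=T}\ \prod_{b=1}^{D'}v_{b,l_b}(x_{B_b})\tag{16}$$
*belongs to $\mathcal F$.*

*Proof* (i) Repeating terms if necessary, write $1\pm F=L^{-1}\sum_{z\in\mathbb Z_L}G_{\pm,z}$ with admissible $G_{\pm,z}$. Cut each of $E_\pm$ into $M$ cells of equal measure. By Lyapunov's convexity theorem, each cell splits into $L$ pieces that share equally the integral of each of the finitely many functions
$$1,\qquad\rho(y),\qquad\int\omega(x,y)G_{\pm,z}(x)\,dx\quad(z\in\mathbb Z_L).$$
Give each cell a shift $m\in\mathbb Z_L$. For $y$ in the $z$th piece of a cell of $E_\pm$, set $g(x,y)=g_V(y)G_{\pm,z+m}(x)$. For every choice of shifts, $g$ belongs to $\mathcal G$ and has the same $h$, $r$ and $\mu$ as $g_F$.

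Now choose the shifts independently and uniformly. On the event $\mathcal E$ that $Y_1,\dots,Y_n$ lie in different cells, the averaged density of the sample equals its density under $g_F$. So the supremum is at least $E_F[\mathcal L(\widehat r,r_F)I_{\mathcal E}]$. By H2, the complement of $\mathcal E$ has probability $O(n^2/M)$. Truncate the loss, let $M\to\infty$, and then remove the truncation.

(ii) Let $\eta,\eta_1,\dots,\eta_{D'-1}$ be independent and uniform on the multiples of $2\pi/(4D'T)$ modulo $2\pi$. Define $\eta_{D'}$ by $\sum_b\eta_b=-T\eta$. Put $G_B\equiv1$ on the unused blocks, and
$$G_{B_b}=1+c\sum_{l=1}^T\cos(l\eta+\eta_b)\,v_{b,l},\qquad c=2^{-\bar s}/C.$$
This function is nonnegative and has integral one. Each coordinate of $\mathbf j_b(l)$ is positive and strictly increasing in $l$. Hence $\Pi^i_0G_{B_b}=1$, and for $j\ge1$ the projection $\Pi^i_j$ retains at most one term. That term has $js_i\le(l+1)\bar s$. So the product is admissible.

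Expand the product and average over the angles. Any $D'-1$ of the $\eta_b$ are independent and uniform, and independent of $\eta$. Terms involving a proper nonempty subset of the blocks therefore vanish. In the full product, write the cosines as exponentials. Only the two terms with all signs equal survive the average over the $\eta_b$, so
$$E\prod_b\cos(l_b\eta+\eta_b)=2^{1-D'}E\cos\Big(\big(\textstyle\sum_bl_b-T\big)\eta\Big)=2^{1-D'}I_{\{\sum_bl_b=T\}}.$$
The average is thus $1+F$ with $c_0=2^{1-D'}c^{D'}$. Adding $\pi$ to $\eta_{D'}$ gives $1-F$. $\square$

## 3 Proof of main theorem

We prove the two upper bounds first, and then the four lower bounds.

By H1–H3, $\phi$, $1/h$ and $\widehat\mu_n$ are bounded. Under H2 and H4, $E|\widehat\mu_n^{-1}-\mu^{-1}|^p\lesssim n^{-p/2}$ for every $p\ge1$ (Kou and Liu 2018, proof of Proposition 2.2). Hence the same bound holds for $\widehat\mu_n-\mu$. It therefore suffices to prove the upper bounds for the estimators of $\phi$ in (5) and (7).

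*Upper bound in (8a).* By Lemma 1.1, $\|\widehat\phi-\phi\|_p\lesssim I_1+I_2+I_3$, where
$$I_1=\sum_{|\mathbf j|\le J_0}|\widehat\theta_{\mathbf j}-\theta_{\mathbf j}|_p,\qquad I_2=\sum_{J_0<|\mathbf j|\le J_1}|t^*_{\mathbf j}-\theta_{\mathbf j}|_p,\qquad I_3=\sum_{|\mathbf j|>J_1}|\theta_{\mathbf j}|_p.$$
As $2^{J_0}=n^{o(1)}$, Proposition 2.1 gives $[\![I_1]\!]_p\le n^{-1/2+o(1)}\lesssim\varepsilon_n$.

The hypothesis on $p$ says that $p_1/p>1/(2\tau+1)$. Since $|\theta_{\mathbf j}|_\infty\lesssim\|\phi\|_\infty\lesssim1$, (12) gives $|\theta_{\mathbf j}|_p\lesssim2^{-\tau|\mathbf j|p_1/p}$. Thus
$$I_3\le n^{-\tau p_1/p+o(1)}\lesssim\varepsilon_n.$$

For $I_2$, define $J^*$ by $2^{(2\tau+1)J^*}=n$, and write $J=|\mathbf j|$. Then
$$\sigma_{\mathbf j}=\varepsilon_n2^{(J-J^*)/2},\qquad a_{\mathbf j}/\sigma_{\mathbf j}=2^{-(\tau+1/2)(J-J^*)-\Delta(\mathbf j)}.$$
Choose $b$ with $1/(2\tau+1)<b<p_1/p$. On $\Omega_n$, (13a) and (13b) give constants $c,C>0$ such that
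$$|t^*_{\mathbf j}-\theta_{\mathbf j}|_p\lesssim\varepsilon_n2^{-c|J-J^*|},\tag{17a}$$
$$|t^*_{\mathbf j}-\theta_{\mathbf j}|_p\lesssim\varepsilon_n2^{C|J-J^*|}\big(2^{-c(\Delta(\mathbf j)+w(\mathbf j))}+2^{-cJ}\big).\tag{17b}$$
Take a geometric mean of these bounds, with a small weight on the second. For some $c'>0$,
$$|t^*_{\mathbf j}-\theta_{\mathbf j}|_p\lesssim\varepsilon_n2^{-c'|J-J^*|}\big(2^{-c'(\Delta(\mathbf j)+w(\mathbf j))}+2^{-c'J}\big).$$
By Lemma 2.3, the sum of the last factor over $|\mathbf j|=J$ is bounded uniformly in $J$. Summing over $J$ gives $I_2\lesssim\varepsilon_n$ on $\Omega_n$.

On the whole sample space, (6) with $Q=2$ gives $|t^*_{\mathbf j}|_\infty\lesssim n$, so $I_2\lesssim n^2$. Proposition 2.2 with $W=3p$ then yields $EI_2^p\lesssim\varepsilon_n^p+n^{-p}$, as required.

*Upper bound in (8b).* With $J=|\mathbf j|$, the condition $\mathbf j\in\mathcal J$ reads $\Delta(\mathbf j)\le(1+\tau)(R-J)$. Put $c=1/(2+2\tau)$. Then
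$$2^{J}\le2^R\,2^{-(R-J)/2-c\Delta(\mathbf j)}\qquad(\mathbf j\in\mathcal J),$$
$$a_{\mathbf j}\le2^{-\tau R}\,2^{-(R-J)/2-c\Delta(\mathbf j)}\qquad(\mathbf j\notin\mathcal J,\ J\le R).$$
For $J>R$ we use $a_{\mathbf j}=2^{-\tau J-\Delta(\mathbf j)}$. Lemma 2.3 gives
$$\sum_{\mathbf j\in\mathcal J}2^{|\mathbf j|}\lesssim2^RR^{D-1},\qquad\sum_{\mathbf j\notin\mathcal J}a_{\mathbf j}\lesssim2^{-\tau R}R^{D-1}.\tag{18}$$
By (12) and Lemma 1.1, the second sum bounds the bias up to a constant.

The stochastic error at $x$ is $\xi(K_x)$, where $K_x=\sum_{\mathbf j\in\mathcal J}\sum_k\psi_{\mathbf j,k}(x)\psi_{\mathbf j,k}$. By (18),
$$\|K_x\|_2^2+\|K_x\|_\infty\lesssim2^RR^{D-1},\qquad\|K_x\|_1\lesssim R^d.$$
For even $q\sim\ln n$, Proposition 2.1 gives $[\![\xi(K_x)]\!]_q\lesssim(2^RR^D/n)^{1/2}$. The map $x\mapsto\xi(K_x)$ has Lipschitz constant $O(n^3)$, so it suffices to take the maximum over a grid of mesh $n^{-4}$. This costs a factor $O(n^{4d/q})=O(1)$. Finally, the choice of $R$ gives
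$$(2^RR^D/n)^{1/2}\sim2^{-\tau R}R^{D-1}\sim\varepsilon_n(\ln n)^{\frac{D\tau+D-1}{2\tau+1}}.$$

*Reduction for the lower bounds.* By Proposition 2.4(i), we may work with the densities $g_F$. Put
$$a=2^{-T\bar s},\qquad K=a^{-1/\tau}.$$
Every level occurring in (16) contains $\sim K$ wavelets. In all cases below, $T\sim\ln n$ and $\|F\|_\infty\lesssim aT^{D-1}$, so $|F|\le1/2$.

The likelihood ratio of one observation under $g_F$ against $g_0$ is $(1+\chi F)/(1+E_0\chi F)$. By H2, its variance under $g_0$ is $O(\|F\|_2^2)$. The Kullback divergence between the samples is therefore $O(n\|F\|_2^2)$.

Theorem 2.5 of Tsybakov (2009) now gives the following, with a small constant $c_*>0$. Suppose $0,F_1,\dots,F_M\in\mathcal F$, with $M\ge2$, are pairwise at distance at least $\delta$ in some norm, and
$$n\max_m\|F_m\|_2^2\le c_*\ln M.\tag{19}$$
Then, under one of these hypotheses, any estimator of $r$ has error $\gtrsim\delta$ in that norm with probability bounded away from zero.

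*Lower bound in (8a).* Take $D'=1$ and $v_{1,T}=a\Psi_{\mathbf j_1(T)}e$ for an array of signs $e$, with the other $v_{1,l}$ zero. The Varshamov–Gilbert lemma gives $M$ sign arrays, with $\ln M\gtrsim K$, any two of which differ in a fixed proportion of entries. By Lemma 1.1, the corresponding functions are $\gtrsim a$ apart in $L^p$, from each other and from zero, and $\|F\|_2\lesssim a$. Condition (19) holds when $na^2/K$ is a small constant. This permits $a\sim\varepsilon_n$.

*Lower bound in (8b).* Take $D'=D$, and set $v_{b,l}=0$ for $l<T/(2D)$. There remain $\sim T^{D-1}$ terms in (16). Given a point $x$, choose for each remaining $(b,l)$ a wavelet $\psi$ of level $\mathbf j_b(l)$ that maximizes $|\psi(x_{B_b})|$. Put
$$v_{b,l}=\pm2^{-l\bar s}\,2^{-|\mathbf j_b(l)|/2}\psi,$$
with the sign that makes $v_{b,l}(x_{B_b})\ge0$. Call the resulting function $F_x$. By orthogonality, $\|F_x\|_2^2\lesssim T^{D-1}a^2/K$.

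At every level, bounded overlap gives
$$\int2^{-|\mathbf j|/2}\max_k|\psi_{\mathbf j,k}|\gtrsim2^{-|\mathbf j|}\sum_k\int\psi_{\mathbf j,k}^2\gtrsim1.$$
Hence $\int F_x(x)\,dx\gtrsim aT^{D-1}$, while $F_x(x)\lesssim aT^{D-1}$ everywhere. So $F_x(x)\gtrsim aT^{D-1}$ on a set of measure $\gtrsim1$.

In any coordinate of $B_1$, the support of $F_x$ lies within $O(2^{-T/(2D)})$ of $x$. We can therefore select $M\gtrsim2^{T/(2D)}$ points of that set for which the $F_x$ have disjoint supports. These functions and zero are $\gtrsim aT^{D-1}$ apart in the supremum norm. Condition (19) holds when $nT^{D-2}a^2/K$ is a small constant. This permits
$$a\sim\big(n(\ln n)^{D-2}\big)^{-\tau/(2\tau+1)},$$
and then $aT^{D-1}$ is of the order stated in (8b).

*Proof of (8c).* Take $D'=D$, $a\sim\varepsilon_n$ and $v_{b,l}=2^{-l\bar s}\Psi_{\mathbf j_b(l)}e_{b,l}$, where all entries of all $e_{b,l}$ are independent symmetric signs. Then (16) has the form $F=\sum_m\beta_me_m\psi_m$. There are $\sim KT^{D-1}$ terms, the $\psi_m$ are orthonormal, and $\beta_m^2\sim a^2/K\sim1/n$. The $e_m$ are distinct products of the independent signs, so they are centered and uncorrelated.

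We may assume that the maximal risk is finite. Put
$$k_m=\int K_n(x,\cdot,\cdot)\psi_m(x)\,dx,\qquad z_m=E_0\big[k_m(X_1,Y_1)\chi(Y_1)\psi_m(X_1)\big].$$
The $m$th coefficient of $\widehat r$ is the sample mean of $k_m$, and that of $r_F$ is $\rho_1\beta_me_m$. The bias is an affine function of the $e_{m'}$, in which $e_m$ has coefficient $\beta_m(z_m-\rho_1)$. Its mean square over the signs is thus at least $\beta_m^2(z_m-\rho_1)^2$.

Under $g_0$, the variable $\chi\psi_m$ is centered with variance one. Since $g_F\ge g_0/2$, the variance of the sample mean is at least $\operatorname{var}_0(k_m)/(2n)\ge z_m^2/(2n)$. The two contributions add up to $\gtrsim1/n$, whatever $z_m$ is. By Bessel's inequality, the averaged risk is $\gtrsim KT^{D-1}/n\sim\varepsilon_n^2(\ln n)^{D-1}$.

*Proof of (8d).* Take $D'=2$, and fix arbitrary signs $e^l_{k,k'}$ for $1\le l<T$. For each $l$, independently, draw $(k,k')$ uniformly from $\Lambda_{\mathbf j_1(l)}\times\Lambda_{\mathbf j_2(T-l)}$. Put
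$$v_{1,l}=e^l_{k,k'}\,2^{-l\bar s+|\mathbf j_1(l)|/2}\psi_{\mathbf j_1(l),k},\qquad v_{2,T-l}=2^{-(T-l)\bar s+|\mathbf j_2(T-l)|/2}\psi_{\mathbf j_2(T-l),k'},$$
and $v_{1,T}=v_{2,T}=0$. Then $\|v_{b,l}\|_1\lesssim2^{-l\bar s}$. Also $\|v_{b,l}\|_\infty\lesssim2^{-l\bar s(1-1/\tau)}$, which is summable because $\tau>1$. So Proposition 2.4(ii) applies to every outcome, and the mean of (16) over the draws belongs to $\mathcal F$.

This mean is a sum of $\sim KT$ orthonormal functions. Its coefficients have fixed sizes $\sim a/\sqrt K$ and the freely chosen signs $e^l_{k,k'}$. The Varshamov–Gilbert lemma gives $M$ such sums with $\ln M\gtrsim KT$, whose squared $L^2$ norms and distances are all $\sim a^2T$. Condition (19) again permits $a\sim\varepsilon_n$, which proves (8d). $\square$

**Remark 4** The upper bound in (8a) also holds when the independence structure changes with $Z$. Let $(\mathcal P,\mathbf s)$ be a function of $Z$ taking finitely many values, and let $\tau$ be the least of all the resulting $\tau_B$. The bounds for $I_3$ and (17a) use only the boundedness of $\phi$ and $|\theta_{\mathbf j}|_{\tilde p}\lesssim2^{-\tau|\mathbf j|}$. The right side of (15) splits into one term for each structure, and so does (17b). The second bound of Lemma 2.3 applies to each term, and the estimator (7) needs no change.
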